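# SHARP STEP-SIZE BOUNDS FOR AN OVER-RELAXED THREE-OPERATOR SPLITTING ALGORITHM FOR SUMS OF QUADRATIC AND NONSMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wang minimize a convex sum $\sum_{i=1}^N(f_i+g_i)$ by a relaxed inertial three-operator splitting algorithm in a product space. If the relaxation parameters tend to $\alpha\in[1,2)$ and the step sizes to $\gamma$, their result requires $\gamma L<4-2\alpha$, where each $\nabla f_i$ is $L$-Lipschitz. We study how far this can be weakened when the average gradient is $M$-Lipschitz, $M\le L\le NM$. For an explicit function $\Phi_\alpha$ and every $N\ge2$, we construct a divergent example whenever $\gamma L>\Phi_\alpha(\gamma M)$. Under the usual solvability and summability assumptions, we prove strong convergence whenever $\gamma L<\Phi_\alpha(\gamma M)$, provided that the $f_i$ are quadratic or $L\le3M$. For general smooth convex $f_i$, the original bound can be improved if and only if $L>\alpha M$, and the supremum of the possible improvement factors is two.

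**Keywords.** Convex minimization; Counterexample; Over-relaxation; Strong convergence; Three-operator splitting.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and $N\ge2$. We are concerned with the problem
$$\min_{x\in H}\sum_{i=1}^N[f_i(x)+g_i(x)],\tag{1.1}$$
where all the functions are proper, lower semicontinuous and convex. Each $\nabla f_i$ is $L$-Lipschitz, and $\frac1N\sum_i\nabla f_i$ is $M$-Lipschitz. We assume $0<M\le L\le NM$, as holds for the smallest such constants unless they vanish. We write $\mathcal P_N(L,M)$ for the class of these problems for which $0\in\sum_i(\nabla f_i+\partial g_i)(x)$ has a solution.

Guo and Wang [1, (4.4)] proposed the iteration
$$\begin{aligned}
\theta_{i,n}&=z_{i,n}+\xi_n(z_{i,n}-z_{i,n-1}),\qquad y_n=\tfrac1N\textstyle\sum_i\theta_{i,n},\\
x_{i,n}&=prox_{\gamma_ng_i}[2y_n-\theta_{i,n}-\gamma_nD_i(y_n)\nabla f_i(y_n)],\\
z_{i,n+1}&=\lambda_nh_i(\theta_{i,n})+(1-\lambda_n)\theta_{i,n}+\alpha_n(x_{i,n}-y_n).
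\end{aligned}\tag{1.2}$$
Here $\gamma_n,\alpha_n>0$, the $h_i$ are $\rho$-contractions, and the $D_i(y)$ are linear operators. Their strong convergence result [1, Corollary 4.1] forces
$$\gamma L<4-2\alpha\tag{1.3}$$
when $\gamma_n\to\gamma$ and $\alpha_n\to\alpha$. Yet their second experiment, which has one quadratic and three nonsmooth terms, performs best with $\alpha=1.1$ even when $\gamma L$ is close to $2$. This violates (1.3), and raises the question of the true range of the over-relaxed algorithm.

The core of (1.2) is the Davis–Yin operator [2]. Its product-space form was studied by Ryu and Yin [3], and by Condat et al. [4], who use weights to compensate for unequal individual Lipschitz constants. Aragón-Artacho and Torregrosa-Belén [5] and Dao and Phan [6] showed that (1.3) suffices for the Davis–Yin iteration even when $\gamma L\ge2$, but this enlarges the range only for $\alpha<1$. The methods of Raguet et al. [7] and Briceño-Arias [8] allow $M$ in place of $L$. They feed the average gradient to every block, so they differ from (1.2).

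Åkerman et al. [9] characterized the averaged frugal splittings with minimal lifting. Convex problems can allow larger parameters than general monotone inclusions: see Condat et al. [10] for over-relaxation with a quadratic term, and Nilsson et al. [11] for an extended Douglas–Rachford method. These works do not give the range of (1.2) in terms of $L$ and $M$.

For $\alpha\in[1,2)$, we define a function $\Phi_\alpha$ with values in $[4-2\alpha,8-4\alpha]$ and show that (1.2) can diverge if $\gamma L>\Phi_\alpha(\gamma M)$. This threshold is exact for quadratic $f_i$ and arbitrary $g_i$. It is also exact for arbitrary $f_i$ and $g_i$ when $L\le3M$, which includes all problems with $N\le3$. The gain over (1.3) is present even when all the $\nabla f_i$ have the same smallest Lipschitz constant.

For nonquadratic $f_i$ with $L>3M$, we obtain bounds that agree as $M/L\to0$, but not the exact threshold. We do not treat equality at the threshold, or $\alpha<1$.

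Our convergence proof replaces averagedness by a Lyapunov function built from multipliers of the kind introduced by Zames and Falb [12] and applied to optimization by Lessard et al. [13]. Its last step follows the viscosity argument used in [1].

Section 2 collects the tools and defines $\Phi_\alpha$. Section 3 constructs the divergent example, Section 4 proves convergence, and Section 5 evaluates the threshold in three cases.

## 2. PRELIMINARIES

Give $H^N$ the inner product $\frac1N\sum_i\langle z_i,z_i'\rangle$. Let $\bar z$ be the projection of $z$ onto the diagonal $\mathbf C=\{z:z_1=\dots=z_N\}$, and let $\tilde z=z-\bar z$. Put $h(z)=(h_i(z_i))_i$ and
$$F(z)=\frac\gamma N\sum_if_i(z_i),\qquad G(z)=\frac\gamma N\sum_ig_i(z_i),$$
$$T_\gamma z=z-\bar z+prox_G(2\bar z-z-\nabla F(\bar z)).$$
Then $\nabla F$ is $\gamma L$-Lipschitz. The restriction of $F$ to $\mathbf C$ has the $\gamma M$-Lipschitz gradient $\overline{\nabla F}$. A star denotes the complex conjugate or adjoint, and $C$ denotes a constant that may change from line to line.

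**Lemma 2.1.** [2, 14]

(i) *Proximal operators are nonexpansive, and $\|prox_{\gamma'g}x-prox_{\gamma g}x\|\le|1-\gamma'/\gamma|\,\|x-prox_{\gamma g}x\|$.*

(ii) *If $f$ is convex and $\nabla f$ is $K$-Lipschitz, then*
$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge\tfrac1{2K}\|\nabla f(x')-\nabla f(x)\|^2.$$
*In particular, $\nabla f$ is $1/K$-cocoercive.*

(iii) *If $T$ is nonexpansive, then $Fix\,T$ is closed and convex, and $z_n\rightharpoonup z$, $z_n-Tz_n\to0$ imply $z\in Fix\,T$.*

(iv) *$T_\gamma$ is nonexpansive if $\gamma L<2$, and firmly nonexpansive if $F=0$.*

**Lemma 2.2.** [15] *Let $V_n\ge0$ and $V_{n+1}\le(1-\lambda_n)V_n+\lambda_n\beta_n+\epsilon_n$. Suppose that $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup\beta_n\le0$, and that the $\epsilon_n\ge0$ are summable. Then $V_n\to0$.*

**Lemma 2.3.** (Fejér–Riesz; see [16]) *A matrix Laurent polynomial that is positive semidefinite on the unit circle equals $\Theta(\zeta)^*\Theta(\zeta)$ there, for a matrix polynomial $\Theta$. In the scalar case with real coefficients, $\Theta$ can be taken with real coefficients.*

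**Lemma 2.4.** *For a problem in $\mathcal P_N(L,M)$ and any $\gamma>0$, the set $Fix\,T_\gamma$ is nonempty, the mean of each of its elements solves (1.1), and the conclusions of Lemma 2.1(iii) hold for $T_\gamma$.*

*Proof.* A point $z$ is fixed exactly when $-\tilde z-\nabla F(\bar z)\in\partial G(\bar z)$. This gives the first two claims. It also shows that the linear isomorphism $Kz=\bar z+\vartheta\tilde z$ maps $Fix\,T_\gamma$ onto $Fix\,T_{\vartheta\gamma}$. Choose $\vartheta\in(0,1)$ with $\vartheta\gamma L<2$.

Let $x=prox_G(\bar z-\tilde z-\nabla F(\bar z))$ and $b=\bar z-\tilde z-\nabla F(\bar z)-x$. Then $x=prox_{\vartheta G}(x+\vartheta b)$, while the argument of $prox_{\vartheta G}$ in $T_{\vartheta\gamma}Kz$ is $x+\vartheta b+(1-\vartheta)(\bar z-x)$. Hence $\|Kz-T_{\vartheta\gamma}Kz\|\le2\|z-T_\gamma z\|$. Now apply Lemma 2.1(iii) to $T_{\vartheta\gamma}$. □

From now on, fix $\alpha\in[1,2)$ and write
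$$a=\alpha/2,\qquad\varepsilon=1-a,\qquad j(q)=1/q-a.$$
Thus $0<\varepsilon\le\frac12\le a<1$, and (1.3) reads $\gamma L<4\varepsilon$.

**Definition 2.5.** For $0<q<1/a$ and $v\ge0$, let
$$\Psi(q,v)=\frac{2k(v+\varepsilon)^2}{a^2+vk},\qquad\text{where }k=v+2j(q).$$
Define $\Phi=\Phi_\alpha$ by
$$\Phi(m)=\begin{cases}m+\min_{v\ge0}\Psi(m,v),&0<m<2\varepsilon/a,\\[2pt] 4\varepsilon,&m\ge2\varepsilon/a.\end{cases}$$

**Lemma 2.6.** (i) *The function $q\mapsto q+4\varepsilon^2j(q)/a^2$ decreases strictly on $(0,2\varepsilon/a]$ to $4\varepsilon$, its minimum over $q>0$. It coincides with $\Phi$ on $[\varepsilon/a,2\varepsilon/a]$.*

(ii) *$\Phi\le8\varepsilon$, and $\Phi(m)\to8\varepsilon$ as $m\to0$.*

*Proof.* (i) The first statement follows by differentiation. If $q\ge\varepsilon/a$, then $\varepsilon j\le a^2$ for $j=j(q)$, and
$$a^2k(v+\varepsilon)^2-2j\varepsilon^2(a^2+vk)=vk[a^2v+2\varepsilon(a^2-\varepsilon j)]+a^2\varepsilon^2v\ge0.$$
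So the minimum of $\Psi(q,\cdot)$ is $\Psi(q,0)=4\varepsilon^2j/a^2$.

(ii) For $m<2\varepsilon/a$ we have $(\alpha-1)^2m\le2\varepsilon(\alpha^2-1)$, and therefore
$$m+\Psi(m,\varepsilon)=8\varepsilon+m-\frac{2\varepsilon\alpha^2m}{2\varepsilon+(\alpha-1)^2m}\le8\varepsilon.$$
With $\delta=a^2/(2j(m))$, we also have $\Psi(m,v)\ge2(v+\varepsilon)^2/(v+\delta)\ge8(\varepsilon-\delta)$. Finally, $\delta\to0$ as $m\to0$. □

## 3. THE DIVERGENT EXAMPLE

**Theorem 3.1.** *Suppose that $\gamma L>\Phi(\gamma M)$. Then there are a starting point and a problem in $\mathcal P_N(L,M)$ on $\mathbb R^{2N}$, with quadratic $f_i$ and indicator functions $g_i$ of planes, that have the following property.*

*Let $\gamma_n=\gamma$, $D_i=I$, $h_i=\rho I$ with $0\le\rho<1$, $\lambda_n\to0$ and $\alpha_n\to\alpha$. Then $\|z_n\|$ and $\|y_n\|$ in (1.2) tend to infinity geometrically, both for $\xi_n=0$ and for suitable $\xi_n\in(0,1)$ with $\sum\xi_n\|z_n-z_{n-1}\|<\infty$.*

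*Proof.* Put $\ell=\gamma L$ and $m=\gamma M$. There are $q\le m$ in $(0,1/a)$ and $v>0$ such that
$$\Psi(q,v)<\min\{\ell-q,(N-1)m\}.\tag{3.1}$$
Indeed, if $m<2\varepsilon/a$, take $q=m$ and $v$ near a minimizer, and use $\ell\le Nm$. Otherwise let $q\uparrow2\varepsilon/a$ and $v\downarrow0$. Then $q+\Psi\to4\varepsilon<\ell$ and $\Psi\to4\varepsilon-2\varepsilon/a<m$.

Inequality (3.1) persists when $a$ is replaced by a slightly smaller $a'$. Denote the resulting quantities by $j'$, $k$ and $\Psi'$, and set
$$t=\sqrt{vk},\quad s=a'+\mathrm it,\quad\sigma=1-s,\quad\omega=\sqrt{\frac q{2k}}\,\frac{k-\mathrm it}{|s|},\quad\delta=2\,\mathrm{Re}(\sigma^*\omega).$$
Since $(k-\mathrm it)^2=2k(j'-\mathrm it)$ and $\mathrm{Re}(\sigma^*(k-\mathrm it))=k(1-a'+v)$, we have
$$\omega^2=\frac{1-qs}{|s|^2},\qquad\delta^2=q\Psi'.\tag{3.2}$$

Regard $H=\mathbb C^N$ as a real Hilbert space. Take a real unit vector $e_0$, and real unit vectors $e_1,\dots,e_N$ forming a regular simplex centered at the origin of $e_0^\perp$. Define
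$$c_i=qe_0+\delta e_i,\qquad f_i(x)=\frac{|c_i^Tx|^2}{2q\gamma}.$$
The operator $\gamma\nabla f_i=c_ic_i^T/q$ maps $e_0$ to $c_i$ and has norm $q+\Psi'<\ell$. The average of these operators is $qI$ on $\mathbb Ce_0$ and $\frac{\Psi'}{N-1}I$ on its orthogonal complement, so its norm is at most $m$.

Next put
$$r_i=e_0/s+\omega^*e_i,\qquad z_i=sr_i,\qquad x_i=e_0-r_i=-(\sigma/s)e_0-\omega^*e_i.$$
Let $g_i$ be the indicator function of $\mathbb Cx_i$. The problem belongs to $\mathcal P_N(L,M)$, with solution $0$. The mean of the $z_i$ is $e_0$, and
$$(2e_0-z_i-c_i)-x_i=(1/s-q)e_0-\sigma^*\omega e_i.$$
By (3.2), the Hermitian product of $x_i$ with this vector is $-\sigma^*(1-qs)/|s|^2+\sigma^*\omega^2=0$. Hence $prox_{\gamma g_i}(2e_0-z_i-c_i)=x_i$. The operator $T_\gamma$ is complex linear, and we have shown that $T_\gamma z=(1-1/s)z$.

Start (1.2) with both initial points equal to $z$. Its iterates are $u_nz$, where
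$$u_{n+1}=\pi_n[u_n+\xi_n(u_n-u_{n-1})],\qquad\pi_n=1-(1-\rho)\lambda_n-\alpha_n/s.$$
No $\pi_n$ vanishes, because $s$ is not real. Moreover,
$$|\pi_n|^2\to1+\alpha(\alpha-2a')/|s|^2>1.$$
Any choice with $\xi_n|u_n-u_{n-1}|\le2^{-n-1}\min\{1,|u_n|\}$ now gives the conclusion. □

## 4. CONVERGENCE ANALYSIS

**Theorem 4.1.** *Apply (1.2) to a problem in $\mathcal P_N(L,M)$, and assume:*

(i) *$\sum|\gamma_n-\gamma|<\infty$ for some $\gamma>0$, and $\alpha_n\to\alpha\in[1,2)$;*

(ii) *$\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;*

(iii) *$\xi_n\ge0$, $\sum\xi_n\|z_n-z_{n-1}\|<\infty$, and $\sum_n\|(D_i(y_n)-I)\nabla f_i(y_n)\|<\infty$ for each $i$.*

*Assume also one of the following:*

(a) *the $f_i$ are quadratic (their gradients are affine) and $\gamma L<\Phi(\gamma M)$;*

(b) *$L\le3M$ and $\gamma L<\Phi(\gamma M)$;*

(c) *$\gamma(L+9M)<8-4\alpha$.*

*Then $z_n$ converges strongly to the unique point $\hat z$ with $\hat z=P_{Fix\,T_\gamma}h(\hat z)$, and $y_n$ converges strongly to a solution of (1.1).*

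Subsection 4.1 reduces the theorem to two inequalities on the unit circle. Subsections 4.2 and 4.3 verify them.

### 4.1. Reduction to scalar inequalities

For $|\zeta|=1$, write
$$s=\frac\alpha{1-\zeta}=a+\mathrm it,\qquad\sigma=1-s,\qquad\tau=t^2,\qquad d=|s|^{-2}=\frac1{\tau+a^2}.$$
Call a function *elementary* if it is a nonnegative combination of the Laurent polynomials $1$, $1/s$ and $1/s^*$. For example, $d=(1/s+1/s^*)/\alpha$ is elementary.

Elementary functions are called *admissible*. If the $f_i$ are quadratic, we also call admissible every continuous $\mu$ with $\mu(\zeta^*)=\mu(\zeta)^*$ and $\mathrm{Re}\,\mu\ge0$.

**Definition 4.2.** Let $w$ be elementary and $\mu,\nu$ admissible. Put
$$A=\mathrm{Re}(w\sigma^*),\qquad B=\mathrm{Re}(w\sigma),\qquad Y=w\sigma+(\mu+\nu)s.$$
The triple $(w,\mu,\nu)$ is a *certificate for $(\ell,m)$* if $Y$ extends continuously to $\zeta=1$ and, on the unit circle, $A>0$, $B\ge0$, $\mathrm{Re}\,\mu>0$, and
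$$\ell|w|^2\le4A\,\mathrm{Re}\,\mu,\qquad|Y|^2\le4B\,\mathrm{Re}(\mu/\ell+\nu/m).\tag{4.1}$$

The functions $A$ and $B$ are Laurent polynomials, since $\sigma/s=1/s-1$ and $\sigma^*/s=1/s+\zeta$. Continuity of $Y$ forces $w(1)=\mu(1)+\nu(1)$.

The point $\hat z$ exists by Lemma 2.4 and the contraction principle. We translate $z$ by $\hat z$, translate the arguments of $F$ and $G$ by its mean, and subtract the corresponding affine minorants. We may thus assume
$$\hat z=0,\qquad F(0)=G(0)=0,\qquad\nabla F(0)=0\in\partial G(0).$$
For $z\in H^N$, define
$$y=\bar z,\quad u=\tilde z,\quad c=\nabla F(y),\quad x=prox_G(y-u-c),\quad r=y-x,\quad b=r-u-c.$$
These maps are Lipschitz and vanish at $0$. Also $b\in\partial G(x)$ and $r=z-T_\gamma z$. Put $Sz=z-\alpha r$ and $R(z)=\|r\|+\|c\|$, and note that $R(Sz)\le CR(z)$.

**Lemma 4.3.** *Suppose that there is a certificate for some $(\ell,m)$ with $\gamma L<\ell$ and $\gamma M\le m$. Then there are a function $V=\|\cdot\|^2+U$ and constants $\delta,C>0$ such that*
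$$|U(z)-U(z')|\le C\|z-z'\|(R(z)+R(z')),\tag{4.2}$$
$$V(Sz)\le V(z)-\delta\big(R(z)^2+|\langle z,r\rangle|\big),\tag{4.3}$$
$$\delta\|z\|^2\le V(z)\le C\|z\|^2.\tag{4.4}$$

*Proof. Step 1: making the certificate strict.* Consider the matrices
$$\Pi_1=\begin{pmatrix}A&-w^*/2\\-w/2&\mathrm{Re}\frac\mu{\gamma L}\end{pmatrix},\qquad\Pi_2=\begin{pmatrix}B&-Y^*/2\\-Y/2&\mathrm{Re}\big(\frac\mu{\gamma L}+\frac\nu{\gamma M}\big)\end{pmatrix}.$$
By (4.1), both dominate $\mathrm{diag}(0,\delta_0)$ for some $\delta_0>0$. Add $\delta(1,\frac12,\frac12)$ to $(w,\mu,\nu)$. This adds $\delta\varepsilon$ to $A$ and $B$, and $\delta$ to $Y$. For small $\delta$, both matrices become positive definite, and $w(1)>0$ and $\mathrm{Re}\,\nu>0$.

In the quadratic case, approximate $\mu$ and $Y$ uniformly by Laurent polynomials with real coefficients, and redefine $\nu=w(1-1/s)+Y/s-\mu$. The strict inequalities persist. So in every case we may assume that all these functions are Laurent polynomials with real coefficients.

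*Step 2: telescoping terms.* Let $\Lambda=G(x)+\langle u,x\rangle$. The subgradient inequality and $u,u'\perp\mathbf C$ give
$$\Lambda(z')-\Lambda(z)\ge\langle r-c,x'-x\rangle-\langle u'-u,r'\rangle.\tag{4.5}$$

For a map $p$ of $z$, write $p_l=p\circ S^l$ and $\Delta p=p_1-p$. Let $\mathcal U$ be the linear span of the functions $\Lambda_l$, $F(y_l)$ and $\langle p_l,p'_n\rangle$, where $l,n\ge0$ and $p,p'\in\{\bar r,\tilde r,\bar c,\tilde c\}$. Every $U\in\mathcal U$ vanishes at $0$ and satisfies (4.2). For $\Lambda$ this follows from (4.5), and for $F(y)$ from convexity.

Write $X\preceq X'$ if $X\le X'+\Delta U$ for some $U\in\mathcal U$, and $X\simeq X'$ if equality holds. For a real Laurent polynomial $\psi=\sum\psi_l\zeta^l$ and $p,p'$ as above, put
$$\langle\psi p,p'\rangle=\sum_l\psi_l\langle p_{n+l},p_n'\rangle,$$
with $n$ large. Modulo $\simeq$, this does not depend on $n$, and $\langle\psi p,p\rangle$ depends only on $\mathrm{Re}\,\psi$.

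*Step 3: the nonsmooth terms.* For elementary $w$, let
$$\mathcal Q_w=\langle A\tilde r,\tilde r\rangle-\langle w\tilde r,\tilde c\rangle+\langle B\bar r,\bar r\rangle-\langle(w\sigma+w(1)s)\bar r,\bar c\rangle.$$
We claim that
$$w(1)\Big(\frac{\Delta\|z\|^2}{2\alpha}+\langle y,c\rangle\Big)+\mathcal Q_w\preceq0.\tag{4.6}$$
By linearity, it suffices to check the three generators. For $w=1$, the left side is $-\langle b,x\rangle\le0$, because
$$\langle b,x\rangle=\langle z,r\rangle-\|r\|^2+\langle r,c\rangle-\langle y,c\rangle.\tag{4.7}$$
For the other two, note that $\Delta u=-\alpha\tilde r$ and $\Delta x=\alpha[(\sigma/s)\bar r+(1/s)\tilde r]$. Applying (4.5) to $z$ and $Sz$ in both orders, and using $\zeta^*/s=-1/s^*$, we obtain
$$\Delta\Lambda\ge\langle r-c,\Delta x\rangle+\alpha\langle\tilde r,\tilde r_1\rangle\simeq\alpha\mathcal Q_{1/s},$$
$$-\Delta\Lambda\ge-\langle r_1-c_1,\Delta x\rangle-\alpha\|\tilde r\|^2\simeq\alpha\mathcal Q_{1/s^*}.$$

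*Step 4: the smooth terms.* Let $\mathcal R_\psi=\psi(1)\langle y,c\rangle+\langle(\psi-\psi(1))s\,\bar r,\bar c\rangle$. We claim that every admissible Laurent polynomial $\psi$ satisfies
$$\frac{\langle\psi c,c\rangle}{\gamma L}\preceq\mathcal R_\psi,\qquad\frac{\langle\psi\bar c,\bar c\rangle}{\gamma M}\preceq\mathcal R_\psi.\tag{4.8}$$
For $\psi=1$, this is cocoercivity. Next, $\mathcal R_{1/s}\simeq\langle\bar r,\bar c\rangle$ and $\mathcal R_{1/s^*}\simeq-\langle\bar r,\bar c_1\rangle$. Also $\Delta y=-\alpha\bar r$ and $\frac12|1-\zeta|^2=\alpha\,\mathrm{Re}(1/s)$. So these two cases follow from Lemma 2.1(ii), applied to $F$ and $F|_{\mathbf C}$ at $y$ and $y_1$ in both orders.

In the quadratic case, $c=Qy$ with $Q$ self-adjoint, and $\langle y,c\rangle=2F(y)\in\mathcal U$. Hence every $\langle y_l,c_n\rangle$ belongs to $\mathcal U$, and for $l\ge0$,
$$\mathcal R_{\zeta^l}\simeq\langle y_l,c\rangle=\langle y,c_l\rangle\simeq\mathcal R_{\zeta^{-l}}.$$
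Write $\mathrm{Re}\,\psi=|\sum\vartheta_l\zeta^l|^2$ with real $\vartheta_l$, by Lemma 2.3. Then $\mathcal R_\psi\simeq\langle y',Qy'\rangle$ with $y'=\sum\vartheta_ly_l\in\mathbf C$. Cocoercivity at $y'$ gives (4.8).

*Step 5: descent.* Combining (4.6) with the first inequality of (4.8) for $\mu$ and the second for $\nu$ gives
$$\begin{aligned}\frac{w(1)}{2\alpha}\Delta\|z\|^2&+\Big[\langle A\tilde r,\tilde r\rangle-\langle w\tilde r,\tilde c\rangle+\big\langle\tfrac\mu{\gamma L}\tilde c,\tilde c\big\rangle\Big]\\&+\Big[\langle B\bar r,\bar r\rangle-\langle Y\bar r,\bar c\rangle+\big\langle\big(\tfrac\mu{\gamma L}+\tfrac\nu{\gamma M}\big)\bar c,\bar c\big\rangle\Big]\preceq0.\end{aligned}$$
The brackets have the symbols $\Pi_1$ and $\Pi_2$. Factor $\Pi_i-\delta I$ by Lemma 2.3, for small $\delta>0$. Modulo $\simeq$, the sum of the brackets is then $\delta(\|r\|^2+\|c\|^2)$ plus squared norms in the complexification of $H^N$.

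Consequently, some $V^\circ\in\|\cdot\|^2+\mathcal U$ satisfies $\Delta V^\circ\le-\delta_1R^2$ with $\delta_1>0$. By (4.7), $\langle z,r\rangle\ge-R^2$, so
$$\Delta\|z\|^2\le-2\alpha|\langle z,r\rangle|+12R^2.$$
A convex combination $V$ of $V^\circ$ and $\|\cdot\|^2$, with a small weight on the latter, satisfies (4.2) and (4.3). The upper bound in (4.4) follows from (4.2).

*Step 6: positivity.* Repeat the construction with $\vartheta F$ in place of $F$, for $\vartheta\in[0,1]$, keeping all coefficients. The resulting functions $V_\vartheta$ satisfy (4.2) and (4.3) with uniform constants.

Each of the finitely many vectors involved in $V_\vartheta(z)$, including the subgradients $b_l$, is bounded by $C\|z\|$ and is $C\|z\|$-Lipschitz in $\vartheta$. Hence
$$|V_\vartheta(z)-V_{\vartheta'}(z)|\le C|\vartheta-\vartheta'|\,\|z\|^2.\tag{4.9}$$

For $\vartheta=0$, the map $S$ is nonexpansive and fixes $0$, so its orbits are bounded. Along an orbit, (4.3) gives $R\to0$, and (4.2) then gives $U\to0$. Since $V_0$ does not increase along orbits, $V_0\ge0$.

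Whenever $V_\vartheta\ge0$ everywhere, (4.3) gives $V_\vartheta\ge\delta R^2$. Together with $\|z\|^2\le V_\vartheta+C\|z\|R$, this yields $V_\vartheta\ge\delta_2\|z\|^2$, with $\delta_2>0$ independent of $\vartheta$. By (4.9), positivity therefore propagates from $\vartheta=0$ to $\vartheta=1$ in finitely many steps. □

**Lemma 4.4.** *Under (i)–(iii) and the hypothesis of Lemma 4.3, the conclusions of Theorem 4.1 hold.*

*Proof.* Subscripts now refer to the iterates of (1.2). By (i), (iii) and Lemma 2.1(i),
$$\omega_n:=z_{n+1}-Sz_n=(\alpha-\alpha_n)r(z_n)+\lambda_n(h(z_n)-z_n)+e_n,$$
where $\|e_n\|\le\epsilon_n(1+\|z_n\|)$ and $\sum\epsilon_n<\infty$. Write $V_n=V(z_n)$ and $R_n=R(z_n)$. By (4.2),
$$V_{n+1}\le V(Sz_n)+2\langle z_n,\omega_n\rangle+C\|\omega_n\|(R_n+\|\omega_n\|).$$
For large $n$, (4.3) absorbs the terms containing $\alpha-\alpha_n$. Young's inequality then gives
$$V_{n+1}\le V_n-\tfrac\delta2R_n^2+2\lambda_n\big[\langle z_n,h(0)\rangle-(1-\rho)\|z_n\|^2\big]+C(\lambda_n^2+\epsilon_n)(1+\|z_n\|^2).$$

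By (4.4), there is $\delta_3>0$ such that $V_{n+1}\le(1-\delta_3\lambda_n+C\epsilon_n)V_n+C(\lambda_n+\epsilon_n)$ for large $n$. So $\{z_n\}$ is bounded. Returning to the previous estimate, we get
$$V_{n+1}\le(1-\delta_3\lambda_n)V_n+\lambda_n\beta_n+C\epsilon_n,\qquad\beta_n=2\langle z_n,h(0)\rangle+C\lambda_n-\frac{\delta R_n^2}{2\lambda_n}.$$

Suppose that $\beta_n$ stays above a positive constant along a subsequence. Then $R_n\to0$ along it. By Lemma 2.4, it has a weak cluster point $z\in Fix\,T_\gamma$ with $\langle z,h(0)\rangle>0$. This contradicts $P_{Fix\,T_\gamma}h(0)=0$.

Thus $\limsup\beta_n\le0$, and Lemma 2.2 gives $V_n\to0$. Hence $z_n\to\hat z$, and $y_n$ tends to the mean of $\hat z$ by (iii). □

### 4.2. Quadratic smooth terms

**Lemma 4.5.** *Let $m>0$ and $\ell=\Phi(m)$. There is $W\ge2a^2$ such that, with $E(\tau)=(\tau+W)^2+\varepsilon^2\tau$, the polynomial*
$$\Omega_q(\tau)=4\varepsilon(2\tau+W)\big[\tau^2+(W+\varepsilon^2)\tau+\varepsilon Wj(q)\big]-(\ell-q)(\tau+a^2)E(\tau)$$
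*is nonnegative for all $\tau\ge0$ and $0<q\le m$.*

*Proof.* For $q<1/a$, $k=v+2j(q)$ and $\tau=vk$, expansion in powers of $\tau+W$ verifies the identity
$$\Omega_q(\tau)=[q+\Psi(q,v)-\ell](\tau+a^2)E(\tau)-2v(\tau+\varepsilon^2)(\tau+W-\varepsilon k)^2.\tag{4.10}$$

*Case 1: $m\le\varepsilon/a$.* Here $j=j(m)\ge a^2/\varepsilon$. Let $v_0$ minimize $\Psi(m,\cdot)$, taking $v_0=0$ if $m=\varepsilon/a$. Put
$$k_0=v_0+2j,\qquad\tau_0=v_0k_0,\qquad W=k_0(\varepsilon-v_0).$$
If $v_0=0$, then $W=2\varepsilon j\ge2a^2$. If $v_0>0$, stationarity gives
$$2(v_0+a^2/k_0)=(v_0+\varepsilon)(1-a^2/k_0^2)\le v_0+\varepsilon,$$
so again $W\ge2a^2$. In particular, $v_0<\varepsilon$.

For $q=m$, the square in (4.10) vanishes at $v_0$. Hence $\Omega_m(\tau_0)=0$ and $\Omega_m'(\tau_0)\ge0$, with equality if $\tau_0>0$. For some real $\kappa_0$, we can therefore write
$$\Omega_m(\tau)=(8\varepsilon-\ell+m)(\tau-\tau_0)^2(\tau+a^2)+\kappa_0(\tau-\tau_0)^2+\Omega_m'(\tau_0)(\tau-\tau_0).$$
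Since
$$\Omega_m(-a^2)=4\varepsilon(W-2a^2)\big[a^2(a^2-\varepsilon^2)+W(\varepsilon j-a^2)\big]\ge0,$$
we have $\kappa_0\ge0$. As $\ell\le8\varepsilon$, it follows that $\Omega_m(\tau)\ge m(\tau-\tau_0)^2(\tau+a^2)$ for $\tau\ge0$.

Now let $q<m$. Using $W(2\tau+W)\ge\tau+a^2$ and then the Cauchy–Schwarz inequality, we find
$$\frac{\Omega_q(\tau)}{(m-q)(\tau+a^2)}\ge\frac{m(\tau-\tau_0)^2}{m-q}+\frac{4\varepsilon^2}{qm}-E(\tau)\ge\Big(\tau-\tau_0+\frac{2\varepsilon}m\Big)^2-E(\tau).$$
The last expression is nonnegative, because
$$\tau-\tau_0+2\varepsilon/m=\tau+W+\varepsilon(2a-v_0)\ge\tau+W+\varepsilon^2.$$

*Case 2: $m>\varepsilon/a$.* Take $W=2a^2$. For $q\le\varepsilon/a$, use Case 1 at $\varepsilon/a$, together with $\ell\le\Phi(\varepsilon/a)$.

For $\varepsilon/a<q\le m$, put $\vartheta=\varepsilon j(q)/W\le\frac12$. Lemma 2.6(i) gives $\ell-q\le8\varepsilon\vartheta$, and hence
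$$\frac{\Omega_q(\tau)}{8\varepsilon(\tau+a^2)}\ge(1-\vartheta)(\tau^2+\varepsilon^2\tau)+(1-2\vartheta)W\tau\ge0.\qquad\square$$

Lemma 4.5 and (4.10) also show that $\Phi$ is nonincreasing. So the inequality $\gamma L<\Phi(\gamma M)$ defines an interval of step sizes.

*Proof of Theorem 4.1(a).* Let $m=\gamma M$ and $\ell=\Phi(m)$, and take $W$ from Lemma 4.5. Since $W\ge2a^2\ge a$, the function
$$w=1+\varepsilon/s+(W-a)d=(\tau+W-\mathrm i\varepsilon t)d$$
is elementary. We compute
$$A=\varepsilon(2\tau+W)d,\qquad B=\varepsilon Wd,\qquad|w|^2=Ed^2,$$
$$J:=\mathrm{Re}[w(1-1/s)]=[\tau^2+(W+\varepsilon^2)\tau-\varepsilon aW]d^2.$$
The function $\phi=|w|^2/(4A)$ is continuous and positive on the circle. Lemma 4.5 says that
$$Bd/q+J\ge(\ell-q)\phi\qquad(0<q\le m).\tag{4.11}$$

For $\zeta\ne1$, define
$$q=\min\{m,\sqrt{Bd/\phi}\},\qquad\mu=\ell\phi,\qquad\nu=w(1-1/s)+2Bd/q-\mu.$$
Then $Y=2Bds/q$. Since $Bd/q=O(d)$, both $\nu$ and $Y$ extend continuously to $\zeta=1$.

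By (4.11), $\mathrm{Re}\,\nu\ge Bd/q-q\phi\ge0$. For either value of $q$, this gives $\mathrm{Re}(\mu/\ell+\nu/m)\ge Bd/q^2$, which is the second inequality in (4.1). The first holds with equality. So $(w,\mu,\nu)$ is a certificate, and Lemma 4.4 applies. □

### 4.3. General smooth terms

Here $\mu$ and $\nu$ must be elementary. The triple $(1,1,0)$ is a certificate for $(4\varepsilon,m)$ for every $m$, which settles the case $\gamma L<4\varepsilon$.

For $\ell=4\varepsilon(1+\kappa)$ with $0\le\kappa<1$, put
$$\beta=\varepsilon\kappa,\qquad W=a(a+\beta),\qquad w=1+\beta/s,\qquad\mu=w(1+a\kappa/s^*).$$
The function $w/s^*=1/s^*+\beta d$ is elementary, with real part $(a+\beta)d$. Thus $\mu$ is elementary, and
$$A=\varepsilon[(1+\kappa)\tau+W]d,\qquad B=\varepsilon[(1-\kappa)\tau+W]d,$$
$$|w|^2=[\tau+(a+\beta)^2]d,\qquad\mathrm{Re}\,\mu=[\tau+(1+\kappa)W]d.$$

The first inequality in (4.1) becomes
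$$(1+\kappa)(\tau+a^2)[\tau+(a+\beta)^2]\le[\tau+(1+\kappa)W][(1+\kappa)\tau+W].$$
The leading and constant coefficients agree. For the linear coefficients, the required inequality is $p+1/p\le(1+\kappa)+1/(1+\kappa)$ with $p=1+\beta/a$. It holds because $1\le p\le1+\kappa$. It remains to choose $\nu$ so that the second inequality holds.

*Proof of Theorem 4.1(b).* We may assume $\gamma M<2\varepsilon/a$. For $\eta\in[0,1]$, let $m=2\varepsilon/(a(1+\eta))$. By Lemma 2.6(i), $\ell=\Phi(m)$ corresponds to
$$\kappa=\frac{\eta^2}{\alpha(1+\eta)},\qquad\frac\ell m=\alpha(1+\eta)+\eta^2.$$
The last ratio increases from $\alpha<3$ to $2\alpha+1\ge3$. Let $m_0$ be the value of $m$ at which it equals $3$, and take $m=\max\{\gamma M,m_0\}$. Then $\ell\le3m$. Also $\gamma L<\ell$, since $\gamma M<m_0$ implies $\gamma L<3m_0$.

Let $\nu=(\eta-a\kappa)w/s^*$, which is elementary. Then $Y=w(1+\eta s/s^*)$, and the second inequality in (4.1) becomes
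$$[\tau+(a+\beta)^2]\big[(1-\eta)^2\tau+a^2(1+\eta)^2\big]\le[(1-\kappa)\tau+W]\Big[\frac\tau{1+\kappa}+(1+\eta)^2W\Big].$$
The constant terms agree. Since $\kappa\le\eta/2$, we have
$$(1-\eta)^2(1+\kappa)^2\le1-\eta\le1-\kappa,\tag{4.12}$$
which settles the leading coefficients. For the linear coefficients, multiplication by $(1+\kappa)/W$ shows that we need
$$(1-\eta)^2(1+\kappa)\Big(1+\frac\beta a\Big)+\frac{\eta^2\ell}{\alpha^2m}\Big(1-\frac\varepsilon{a+\beta}\Big)\le1.\tag{4.13}$$

The first term is at most $1-\eta$, by (4.12). For the second, $\ell\le3m$ gives $\eta\le(3-\alpha)/2$, and $\kappa\le1/(2\alpha)$ gives
$$1-\frac\varepsilon{a+\beta}\le\frac{4\alpha^2-5\alpha+2}{2\alpha^2-\alpha+2}\le\frac{4\alpha^2-5\alpha+2}{3\alpha}.$$
So the second term is at most
$$\eta\,\frac{(3-\alpha)(4\alpha^2-5\alpha+2)}{2\alpha^3}=\eta\Big[1-\frac{(\alpha-1)(6\alpha^2-11\alpha+6)}{2\alpha^3}\Big]\le\eta.$$
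This proves (4.13), and Lemma 4.4 applies. □

*Proof of Theorem 4.1(c).* Take $m=\gamma M$ and $\ell=8\varepsilon-9m>\gamma L$. We may assume $\ell>4\varepsilon$, and then $4\varepsilon(1-\kappa)=9m$. Let
$$\nu=(1-a\kappa)w/s^*+(a+\beta)d.$$
Then $\mathrm{Re}\,\nu\ge Wd$ and $Y=[3W+\mathrm i(3a+\beta)t]d$. Since $(3a+\beta)^2\le9W$,
$$|Y|^2\le9W(\tau+W)d^2\le4B\,\mathrm{Re}\,\nu/m.$$
Lemma 4.4 applies again. □

**Corollary 4.6.** *Let $\alpha\in[1,2)$, and consider strong convergence of (1.2) on the whole class $\mathcal P_N(L,M)$ under (i)–(iii). The bound $(4-2\alpha)/L$ on $\gamma$ can be increased if and only if $L>\alpha M$. It can never be more than doubled, and the supremum of the possible factors over all $N$, $L$ and $M$ is $2$.*

*Proof.* If $L\le\alpha M$ and $\gamma L>4\varepsilon$, then $\gamma M>2\varepsilon/a$, so Theorem 3.1 applies.

If $L>\alpha M$, replace $M$ by $\max\{M,L/3\}$, which preserves this inequality. Since $\Phi$ is nonincreasing and exceeds $4\varepsilon$ on $(0,2\varepsilon/a)$, Theorem 4.1(b) applies for $\gamma L$ slightly above $4\varepsilon$.

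Finally, $\Phi\le8\varepsilon$ bounds the factor by $2$, while Theorem 4.1(c) gives the factor $2L/(L+9M)$. □

## 5. EXAMPLES

**Example 1.** Consider Example 2 of [1], with the logarithmic barrier restricted to the positive orthant, where it is convex. Here $N=3$ and $f_2=f_3=0$, so $M=L/3$. For $\alpha=1.1$, condition (1.3) requires $\gamma L<1.8$.

In the notation of Subsection 4.3, the threshold is determined by $\eta^2+1.1\eta=1.9$, and equals
$$\gamma L=\frac{6\varepsilon}{a(1+\eta)}=2.538\ldots$$
Theorem 4.1 therefore covers the experiment with $\gamma L$ close to $2$.

**Example 2.** For $\alpha=1$, the thresholds for $\gamma L$ at $L/M=1,2,3$ are $2$, $2(\sqrt5-1)$ and $3$. For larger ratios, the minimum in Definition 2.5 can be interior. At $m=5/6$,
$$\Psi(\tfrac56,v)-\frac{27}{10}=\frac{2(v-\frac1{10})^2(v+\frac54)}{\frac14+v(v+\frac75)}.$$
So $\Phi_1(5/6)=53/15$, which is the threshold for quadratic $f_i$ when $L/M=106/25$. At this boundary value, the construction of Section 3 with $a'=a$ rotates its eigenvector through the angle $\arccos(-1/4)$, an irrational multiple of $\pi$.

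**Example 3.** Let $f_i(x)=\frac12(\langle p_i,x\rangle-\beta_i)^2$, where the unit vectors $p_i$ form a tight frame of $\mathbb R^J$. Every $\nabla f_i$ has Lipschitz constant exactly $1$, while $M=1/J$. For arbitrary convex $g_i$ satisfying the standing assumptions, Theorem 4.1(a) gives strong convergence for $\gamma<\Phi_\alpha(\gamma/J)$. As $J\to\infty$, this bound on $\gamma$ tends to $8-4\alpha$, twice the bound in (1.3).
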